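\documentclass[letterpaper,11pt]{article}
\usepackage[left=2.2cm,right=2.2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\cE}{\mathcal E}

\title{\LARGE\bf Adaptive MPC under a Drifting Offset:\\
Feasibility and Sharp Worst-Case Rates, Robust and Stochastic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies adaptive Model Predictive Control of a constrained linear system driven by bounded noise and by an unknown offset that changes by at most $\nu$ per step. For this problem, Bujarbaruah, Zhang, Tanaskovic and Borrelli proved recursive feasibility and input to state stability. We assume a linear feedback that is strictly safe for rate bounded offsets, which is possible even when their terminal set is empty. Our controllers are recursively feasible and exponentially input to state stable on a set that contains theirs. With a horizon $O(1+\log(1/\epsilon))$, this set includes every state from which some affine policy is safe with margin $\epsilon$. For noise with a known, positive, Lipschitz density on a box, we also bound the regret over $T$ steps against the best stationary law, in a fixed family, for the current offset. It is $O(\log T+T\nu^{1/2})$ under robust constraints. It is $O(1+T\nu^{3/4})$ under chance constraints enforced at every step, if the steady state problem is regular and its input constraints are inactive. On one fixed plant, we prove that no causal controller improves either power of $\nu$. On that plant, every scheme that enforces the conditional chance constraints for the whole Feasible Parameter Set pays the larger rate $\nu^{1/2}$.
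\end{abstract}

\section{Introduction}
Adaptive Model Predictive Control (MPC) has two tasks. It must keep an uncertain system within its constraints, and it should use data to approach the cost achievable with a known model. When the model drifts, old data lose their value and the uncertainty never disappears. We ask how much this must cost.

Our starting point is the work of Bujarbaruah et al.\ \cite{source}, which builds on \cite{tanaskovic}. It treats a linear system with process noise and a rate bounded additive offset, tracks the offset with a Feasible Parameter Set, and proves recursive feasibility and Input to State Stability (ISS) for a robust and a stochastic MPC. These theorems leave two gaps. First, the terminal set must be invariant for offsets that jump arbitrarily, and the rate bound does not enlarge the set of feasible initial states. Second, both conclusions remain true with adaptation switched off, so they do not measure what adaptation gains.

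For robust constraints, \cite{lorenzen,lu} give feasibility and stability guarantees under parametric uncertainty, and \cite{liSME} gives set membership convergence rates for constant parameters. The recent scheme \cite{koehler} covers nonlinear plants with drifting parameters. Its state constraints are soft, and its performance bound contains the noise energy, so under persistent noise the bound per step does not vanish with the drift. Regret bounds with constraint satisfaction are known for time invariant plants \cite{liOGD}, and for online optimization without dynamics under slowly changing constraints \cite{hamoud}.

For chance constraints, \cite{arcari} handles bounded parametric uncertainty robustly, and \cite{stamouli} learns the noise statistics. The work \cite{hutchinson} obtains $\tilde O(\sqrt T)$ regret for unknown but constant system matrices. Several of these papers allow more general plants than we do. To our knowledge, neither they nor other works determine how the optimal cost of safe adaptation depends on the drift rate $\nu$.

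In this paper we keep the plant of \cite{source} and assume that the terminal feedback is strictly safe for rate bounded offsets. Our contributions are the following.
\begin{itemize}
\item We prove recursive feasibility and exponential ISS with a linear gain, on a set of initial states that contains that of \cite{source}. This set can be nonempty when that of \cite{source} is empty. It is maximal among affine policies, up to a constraint margin that decays exponentially in the horizon (Theorems~\ref{th:feas} and~\ref{th:iss}).
\item For noise with a known, positive, Lipschitz density on a box, we bound the long run excess cost over the best stationary law, in a fixed family, for the current offset. The bound is $O(\nu^{1/2})$ for robust constraints. It is $O(\nu^{3/4})$ for chance constraints, under a regularity assumption that includes inactive steady state input constraints (Theorems~\ref{th:rob} and~\ref{th:sto}).
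\item We give one plant on which both rates are lower bounds for all causal controllers, with no logarithmic gap (Theorem~\ref{th:low}). The conditional chance constraints used in \cite{source} force the rate $\nu^{1/2}$ there, so they are suboptimal in order.
\end{itemize}

Several tools are borrowed. Affine disturbance feedback is taken from \cite{goulart}, the idea of penalizing the perturbation of a fixed feedback from \cite{chisci}, and finite determination of constraints from \cite{kolmanovsky}. Rate bounds were used for invariant sets in \cite{ghaemi}. Slowly varying disturbance feedback laws come from \cite{agarwal}, and were combined with constraint margins in \cite{liOGD}. Delayed estimates, slow mixing and scaling back towards a safe law all appear in \cite{hutchinson}. Correcting a boundary estimate by a count of observations follows \cite{reiss}. Bounding a variance from below through a change of expectation is the method of \cite{derumigny}.

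Section~\ref{sec:prob} states the problem and Section~\ref{sec:adapt} the estimators. Sections~\ref{sec:rob} and~\ref{sec:sto} give the two algorithms, and Section~\ref{sec:guar} their guarantees. Section~\ref{sec:ex} contains the examples and lower bounds.

\section{Problem Formulation}\label{sec:prob}
The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad d_t=\theta_t+w_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and known $A,B$. The state is measured, so $d_t$ is known at time $t+1$. The noise is i.i.d.\ with a known law on $\W=\prod_i[-\bar w_i,\bar w_i]$, where $w_{\min}=\min_i\bar w_i>0$. Our $\theta_t$ stands for the term $E\theta^a_t$ of \cite{source}, and the sets below for the images under $E$ of the sets used there. We write $z=(x,u)$, and $|\cdot|$ is the maximum norm.

\begin{assumption}\label{as:rate}
There are known compact polytopes $\Omega$ and $\mathcal P$, both containing the origin, with $\theta_t\in\Omega$ and $\theta_{t+1}-\theta_t\in\mathcal P$ for all $t$. Units are chosen so that $\nu:=\max_{\Delta\in\mathcal P}|\Delta|\le1$.
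\end{assumption}
A sequence $(\theta_t,w_t)$ is \emph{admissible} if it obeys these bounds and $w_t\in\W$. In all probabilistic statements, the offset sequence is arbitrary but deterministic.

\subsection{Constraints}
We consider two types of constraints, each imposed for all $t\ge0$:
\begin{subequations}
\begin{align}
&G(z_t,\theta_t):=\max_i\,(Cx_t+Du_t+F\theta_t-b)_i\le0,\label{eq:hard}\\
&\PP(g_j^\top x_{t+1}>h_j)\le\alpha_j\ \ \text{for all }j,\qquad H_uu_t\le h_u.\label{eq:chance}
\end{align}
\end{subequations}
There are finitely many $j$, with $g_j\neq0$ and $\alpha_j\in(0,1)$. The robust constraints of \cite{source} are \eqref{eq:hard} with $F=0$. The stochastic algorithm of \cite{source} replaces \eqref{eq:chance} by the stronger \emph{conditional} constraints
\begin{equation}\label{eq:cond}
g_j^\top(Ax_t+Bu_t+\theta_t)\le h_j-q_j,\qquad H_uu_t\le h_u,
\end{equation}
where $q_j$ is the $(1-\alpha_j)$ quantile of $g_j^\top w$. These also have the form \eqref{eq:hard}, so our results for \eqref{eq:hard} cover the constraints of both algorithms of \cite{source}. When we treat \eqref{eq:chance}, $G$ denotes the function given by \eqref{eq:cond}.

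We take the set of $z$ with $G(z,\theta)\le0$ for some $\theta\in\Omega$ to be bounded. For \eqref{eq:cond}, compactness of the state and input sets, assumed in \cite{source}, bounds $u_t$ and $x_{t+1}$. In that case we let $x_0$ range over a fixed bounded set and append to $G$ a bound on $x$ so large that it is never active.

\begin{assumption}\label{as:K}
There are $K$ and $\gamma>0$ such that $A_K=A+BK$ is Schur, and the feedback $u=Kx$ started at $x_0=0$ gives $G(z_t,\theta_t)\le-\gamma$ for all $t$ and all admissible sequences.
\end{assumption}

\begin{remark}
A nonempty terminal set of \cite{source} is closed and invariant, so it contains the origin. Hence Assumption~\ref{as:K} holds whenever that set stays nonempty under some tightening of the constraints, however small. We do not treat the borderline case $\gamma=0$. In Section~\ref{sec:empty}, Assumption~\ref{as:K} holds although that terminal set is empty for every $K$.
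\end{remark}

The next assumption is used for the cost bounds and for \eqref{eq:chance}.
\begin{assumption}\label{as:noise}
The noise has a density that is positive and Lipschitz on the closed box $\W$.
\end{assumption}
Uniform and truncated Gaussian noise are examples.

\subsection{Infinite Horizon Optimization Problems}
Fix $\rho\in(1/2,1)$ above the spectral radius of $A_K$. Any input $u_t=Kx_t+s_t$ gives
\begin{equation}\label{eq:conv}
z_t=\Psi_{t+1}x_0+\sum_{k=0}^t\Phi_ks_{t-k}+\sum_{k=1}^t\Psi_kd_{t-k},
\end{equation}
with fixed matrices $\Phi_k,\Psi_k$ of norm $O(\rho^k)$.

Fix a $C^2$ map $\phi:\R^{nH}\to\R^{n_\phi}$ and a compact convex set $\cE\subset\R^{m\times n_\phi}$ containing $0$. We compare with the stationary laws
\[
u_t=Kx_t+\eta\phi_t,\qquad \phi_t=\phi(d_{t-1},\dots,d_{t-H}),\qquad\eta\in\cE.
\]
The choice $\phi_t=(1,d_{t-1},\dots,d_{t-H})$ gives affine disturbance feedback, but nonlinear $\phi$ is allowed. For a constant offset $\theta$ and a noise history $\mathbf w=(w_{-1},w_{-2},\dots)$, the stationary response is
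\[
z^s(\eta,\theta,\mathbf w)=\sum_{k\ge0}\Phi_k\,\eta\,\phi(\theta+w_{-k-1},\dots,\theta+w_{-k-H})+\sum_{k\ge1}\Psi_k(\theta+w_{-k}).
\]
Let $\ell$ be a convex quadratic stage cost, write $z^s=(x^s,u^s)$, and define
\begin{align*}
Q(\eta,\theta)&=\E\,\ell(z^s),&\Gamma(\eta,\theta)&=\sup_{\mathbf w}G(z^s,\theta),\\
p_j(\eta,\theta)&=\PP(g_j^\top x^s>h_j),&\Gamma_u(\eta,\theta)&=\sup_{\mathbf w}\max_i(H_uu^s-h_u)_i.
\end{align*}
The functions $Q,\Gamma,\Gamma_u$ are convex in $\eta$ and Lipschitz on bounded sets, and $Q$ is $C^2$. Letting $t\to\infty$ in Assumption~\ref{as:K} gives $\Gamma(0,\theta)\le-\gamma$ on $\Omega$. By stationarity,
\begin{equation}\label{eq:pi}
p_j(\eta,\theta)=\E\,\pi_j(z^s,\theta),\qquad\pi_j(z,\theta):=\PP\big(g_j^\top(Ax+Bu+\theta+w)>h_j\big).
\end{equation}
Under Assumption~\ref{as:noise}, $g_j^\top w$ has a bounded density, so $\pi_j$ and $p_j$ are Lipschitz on bounded sets.

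A designer who knew the offset would solve
\begin{align}
V_R(\theta)&=\min\{Q(\eta,\theta):\eta\in\cE,\ \Gamma(\eta,\theta)\le0\},\tag{P1}\\
V_S(\theta)&=\min\{Q(\eta,\theta):\eta\in\cE,\ \Gamma_u(\eta,\theta)\le0,\ p_j(\eta,\theta)\le\alpha_j\ \forall j\}.\tag{P2}\label{P2}
\end{align}
The regret of a controller is $\mathrm{Reg}_T=\sum_{t<T}\big(\E\ell(z_t)-V(\theta_t)\big)$, with $V=V_R$ for \eqref{eq:hard} and $V=V_S$ for \eqref{eq:chance}. It measures the expected closed loop cost, whereas \cite{source} minimizes a nominal cost.

Both algorithms have a tuning parameter $\kappa\ge1$. Throughout, $c$ is a positive constant that may change from line to line, and $a\lesssim a'$ means $a\le ca'$. Constants may depend on the problem and design data, including $\gamma$, $\phi$, $\cE$ and the horizon $N$. \emph{They do not depend on $t$, $\nu$, $\kappa$, $x_0$ or the admissible sequence.} The same holds for the threshold $\kappa_0$ below.

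\section{Uncertainty Adaptation}\label{sec:adapt}
We use the exact Feasible Parameter Set $\Theta_t$ and an outer box $I_t$:
\begin{align*}
\Theta_0&=\Omega,&\Theta_{t+1}&=\Omega\cap\big((\Theta_t\cap(d_t+\W))\oplus\mathcal P\big),\\
I_0&=\R^n,&I_{t+1}&=\big(I_t\cap(d_t+\W)\big)\oplus[-\nu,\nu]^n.
\end{align*}
By induction, $\theta_t\in\Theta_t\subseteq I_t$. Define the accuracy and the window length
\[
\sigma_t=\frac1{t+1}+\sqrt\nu,\qquad L_t=\lceil\sigma_t^{-1/2}\rceil .
\]
Direct calculation gives
\begin{equation}\label{eq:sig}
\nu\le\sigma_t^2,\qquad0\le\sigma_t-\sigma_{t+1}\le\sigma_t\sigma_{t+1},\qquad\sigma_{t-k}\le(k+1)\sigma_t .
\end{equation}
In particular $L_{t+1}\le L_t+1$, so $t-L_t$ is nondecreasing.

The following quantities are needed only when $\sigma_t\le1/25$, which implies $t\ge24$ and $t-2L_t\ge t/2$. The box
\[
\mathcal B_t=I_{t-2L_t}\oplus[-2L_t\nu,2L_t\nu]^n
\]
contains $\theta_s$ for $t-2L_t\le s\le t$. Let $\underline\theta_t$ be its lower corner and $R_t$ its largest side length. Under Assumption~\ref{as:noise}, let $f_i>0$ be the density of the $i$th noise component at $\bar w_i$, and set
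\begin{equation}\label{eq:est}
\hat\theta_{t,i}=\underline\theta_{t,i}+\frac1{f_iL_t}\sum_{s=t-2L_t}^{t-L_t-1}\mathbf 1\{d_{s,i}>\underline\theta_{t,i}+\bar w_i\}.
\end{equation}
The second term estimates the distance from the lower corner to the offset. Its purpose is to make the bias much smaller than $\sigma_t$.

\begin{proposition}\label{pr:est}
Let Assumptions~\ref{as:rate} and~\ref{as:noise} hold, let $\sigma_t\le1/25$, and put $e_t=\hat\theta_t-\theta_t$. Then
\[
\E R_t^2\lesssim\sigma_t^2,\qquad\E|e_t|\lesssim\sigma_t,\qquad|\E e_t|+\E|e_t|^2\lesssim\sigma_t^{3/2}.
\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\section{Adaptive Robust MPC}\label{sec:rob}
\subsection{Control Policy}
Both algorithms apply
\begin{equation}\label{eq:law}
u_t=Kx_t+v_t+\eta_t\phi_t .
\end{equation}
The MPC input $v_t$ handles the transient, and the adapted gain $\eta_t$ handles the steady state. The MPC acts on the internal state
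\begin{equation}\label{eq:y}
y_0=x_0,\qquad y_{t+1}=A_Ky_t+Bv_t+d_t,
\end{equation}
which is the measured state minus the response to the last term of \eqref{eq:law}. The gain is zero up to a deterministic time $t_0$, possibly infinite, and then follows a target $\eta_t^\circ\in\cE$:
\begin{equation}\label{eq:eta}
\eta_t=0\quad(t\le t_0),\qquad\eta_{t+1}=(1-\delta_t)\eta_t+\delta_t\eta_t^\circ\quad(t\ge t_0).
\end{equation}
In both algorithms, $\kappa\ge\kappa_0$ with $\kappa_0$ large ensures $t_0\ge H$ and $\sigma_t\le1/25$ for $t\ge t_0$. All minimizers are selected by fixed measurable rules.

\subsection{Robust MPC Problem}
Let $\mathcal D_t$ be the set of admissible sequences $(\theta_k,w_k)_{k\ge t}$ with first offset in $\Theta_t$. Unlike a product of predicted parameter sets, $\mathcal D_t$ keeps the rate bound between consecutive predicted offsets. At time $t$ we solve
\begin{equation}\label{eq:mpc}
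\begin{aligned}
J_t^\star=\min_{M,\bar v}\ &\sum_{k=t}^{t+N-1}2^{k-t}\max_{\mathcal D_t}|v_{k|t}|\\
\text{s.t. }\ &v_{k|t}=\bar v_{k|t}+\textstyle\sum_{j=t}^{k-1}M_{k,j|t}(\theta_j+w_j),\quad t\le k<t+N,\\
&v_{k|t}=0,\quad k\ge t+N,\\
&y_{k+1|t}=A_Ky_{k|t}+Bv_{k|t}+\theta_k+w_k,\quad y_{t|t}=y_t,\\
&G\big((y_{k|t},Ky_{k|t}+v_{k|t}),\theta_k\big)\le0\quad\text{for all }k\ge t\text{ and all of }\mathcal D_t,
\end{aligned}
\end{equation}
and set $v_t=\bar v^\star_{t|t}$. Let $\mathcal X_N$ be the set of $x_0$ for which \eqref{eq:mpc} is feasible at $t=0$.

\subsection{Tractable Reformulation}
The constraint at $k=t+N$ bounds $y_{t+N|t}$. Apply \eqref{eq:conv} and Assumption~\ref{as:K} from time $t+N$ on. The left side of the constraint at any $k\ge t+N$ is then at most $-\gamma+c\rho^{k-t-N}$. So the constraints with $k>t+N+N_c$ are redundant, for some $N_c$ independent of $N$ and $t$. Over the remaining times, $\mathcal D_t$ is a polytope. Dualizing the maxima as in \cite{goulart,source} turns \eqref{eq:mpc} into a finite linear program. In particular, its minimum is attained when it is feasible.

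\begin{algorithm}[h]
\caption{Adaptive Robust MPC}\label{alg1}
Set $t_0=\min\{t:\kappa\sigma_t\le\gamma\}$ and $\delta_t=2\sigma_t$. At each time $t$:
\begin{enumerate}
\item Solve \eqref{eq:mpc} and apply \eqref{eq:law}.
\item If $t\ge t_0$, let $\beta_t=\kappa(R_t+\sigma_t)$, and let $\tilde\theta_t$ be the point of $\Omega\cap\mathcal B_t$ of least Euclidean norm. If $\beta_t>\gamma$, set $\eta_t^\circ=0$. Otherwise solve the convex program
\[
\eta_t^\circ\in\arg\min\{Q(\eta,\tilde\theta_t):\eta\in\cE,\ \Gamma(\eta,\tilde\theta_t)\le-\beta_t\},
\]
for which $\eta=0$ is feasible.
\item Measure $x_{t+1}$ and update $y_t$, $\eta_t$, $\Theta_t$ and $I_t$.
\end{enumerate}
\end{algorithm}

\section{Adaptive Stochastic MPC}\label{sec:sto}
Algorithm~\ref{alg1}, applied to \eqref{eq:cond}, already enforces \eqref{eq:chance}. It does so with a margin proportional to the size of $\mathcal B_t$. However, the probability in \eqref{eq:chance} also averages over the past data, so estimation errors of opposite sign cancel to first order. The margin only needs to cover the bias and the mean square error. To exploit this we require \eqref{P2} to be regular.

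\begin{assumption}\label{as:reg}
For some $\varrho_0>0$, and after decreasing $\gamma$ if necessary, the following hold.
\begin{enumerate}
\item[(a)] On the $\varrho_0$-neighborhood of $\Omega$, $V_S$ has a Lipschitz gradient, and \eqref{P2} has a Lipschitz minimizer $\eta^\star(\theta)$ with $\Gamma_u(\eta^\star(\theta),\theta)\le-\gamma$.
\item[(b)] On the same set, $p_j(\lambda\eta^\star(\theta),\theta)\le\alpha_j-(1-\lambda)\gamma$ for all $j$ and $\lambda\in[0,1]$.
\item[(c)] Each $p_j$ has a Lipschitz gradient on the $\varrho_0$-neighborhood of $\{(\lambda\eta^\star(\theta),\theta):\lambda\in[0,1],\ \theta\in\Omega\}$.
\end{enumerate}
\end{assumption}

\begin{remark}
The chance constraints may be active, and the active set may change with $\theta$, as it does in Section~\ref{sec:low}. Part (b) says that scaling back towards $u=Kx$ gains margin. By \eqref{eq:pi}, part (c) is automatic if $g_j^\top w$ has a density that is Lipschitz on $\R$. Problem \eqref{P2} need not be convex, and we take $\eta^\star(\cdot)$ as given.
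\end{remark}

Fix $0<\varrho<\min\{\varrho_0,w_{\min}\}$ so small that a change of at most $\varrho$ in $\theta\in\Omega$ changes $\eta^\star$ by less than $\varrho_0$, and $\Gamma_u(\eta,\cdot)$ by at most $\gamma/2$ for all $\eta\in\cE$.

\begin{algorithm}[h]
\caption{Adaptive Stochastic MPC}\label{alg2}
Set $\mu_t=\kappa\sigma_t^{3/2}$, $t_0=\min\{t:\mu_t\le1\}$ and $\delta_t=\sqrt{\sigma_t}$. At each time $t$:
\begin{enumerate}
\item Solve \eqref{eq:mpc}, with $G$ given by \eqref{eq:cond}, and apply \eqref{eq:law}.
\item If $t\ge t_0$, test whether $|\hat\theta_t-\underline\theta_t|+R_t\le\varrho$. If so, set $\eta_t^\circ=(1-\mu_t)\eta^\star(\hat\theta_t)$. Otherwise set $\eta_t^\circ=0$.
\item Measure $x_{t+1}$ and update $y_t$, $\eta_t$, $\Theta_t$ and $I_t$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:plug}
Let Assumptions~\ref{as:rate}--\ref{as:reg} hold, with $\kappa\ge\kappa_0$ and $t\ge t_0$. Put $\bar\eta_t=(1-\mu_t)\eta^\star(\theta_t)$. The target of Algorithm~\ref{alg2} satisfies
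\begin{align*}
\E|\eta_t^\circ-\bar\eta_t|&\lesssim\sigma_t,&\E\,p_j(\eta_t^\circ,\theta_t)&\le\alpha_j-\gamma\mu_t+c\sigma_t^{3/2},\\
\E|\eta_t^\circ-\bar\eta_t|^2&\lesssim\sigma_t^{3/2},&\E\,Q(\eta_t^\circ,\theta_t)&\le V_S(\theta_t)+c\mu_t .
\end{align*}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\section{Feasibility, Stability and Performance Guarantees}\label{sec:guar}
\subsection{Feasibility}
The first theorem concerns the optimization problem. Constraint satisfaction by the plant is proved in Theorems~\ref{th:rob} and~\ref{th:sto}.

\begin{theorem}\label{th:feas}
Let Assumptions~\ref{as:rate} and~\ref{as:K} hold.
\begin{enumerate}
\item[(i)] If $x_0\in\mathcal X_N$, then along every admissible sequence \eqref{eq:mpc} is feasible at all times, and $|v_t|\lesssim2^{-t}|x_0|$.
\item[(ii)] $\mathcal X_N$ contains every initial state that is feasible for the corresponding MPC of \cite{source} with the same $N$ and $K$.
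\item[(iii)] Let $\epsilon\in(0,1]$. Suppose that some time varying policy, affine in all past $d_s$, gives $G(z_t,\theta_t)\le-\epsilon$ from $x_0$, for all $t$ and all admissible sequences. Then $x_0\in\mathcal X_N$ for all $N\ge c(1+\log(1/\epsilon))$, where $c$ does not depend on $N$, $\epsilon$ or the policy.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let \eqref{eq:mpc} be feasible at time $t$. Substitute the measured $d_t$ in the optimal policy and drop its first input. The result has the form required at time $t+1$. By the definition of $\Theta_{t+1}$, each sequence in $\mathcal D_{t+1}$ can be extended backwards to a sequence in $\mathcal D_t$ whose first disturbance is the measured $d_t$. Hence the shifted policy is feasible, and $J^\star_{t+1}\le J^\star_t/2$. This gives $|v_t|\le2^{-t}J_0^\star$. By Assumption~\ref{as:K} and \eqref{eq:conv}, $J_0^\star=0$ on a ball around the origin. On $\mathcal X_N$ it is bounded, since the constraints bound every $v_{k|0}$. Thus $J_0^\star\lesssim|x_0|$.

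(ii) At $t=0$, all predicted parameter sets of \cite{source} equal $\Omega$. A feasible policy there, continued by $u=Kx$ in the terminal set, satisfies the constraints forever for all $\theta_k\in\Omega$ and $w_k\in\W$. Along it, $u_k-Kx_k$ is affine in the past disturbances and vanishes for $k\ge N$. It is therefore feasible in \eqref{eq:mpc}.

(iii) Let $z'_t$ be the trajectory of the given policy and $s'_t=u'_t-Kx'_t$. The constraints bound $x_0$ and $s'_t$. Let $z_t^K$ be the trajectory of $u=Kx$ from $x_0$. There is a constant $t_1$ with $G(z_t^K,\theta_t)\le-\gamma/2$ for $t\ge t_1$. For $a>0$, put
\[
\lambda_t=\min\big\{1,\ \epsilon\big((1+a)^{(t-t_1)_+}-1\big)\big\},\qquad\text{so that}\quad0\le\lambda_t-\lambda_{t-k}\le ka(\lambda_t+\epsilon).
\]
By \eqref{eq:conv}, the affine policy $s_t=(1-\lambda_t)s'_t$ produces
\[
z_t=\lambda_tz_t^K+(1-\lambda_t)z'_t+\sum_{k=0}^t\Phi_k(\lambda_t-\lambda_{t-k})s'_{t-k}.
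\]
Since $G$ is convex and Lipschitz, and $\lambda_t=0$ for $t\le t_1$,
\[
G(z_t,\theta_t)\le-\lambda_t\gamma/2-(1-\lambda_t)\epsilon+ca(\lambda_t+\epsilon).
\]
Now $\lambda_t+\epsilon\le2\lambda_t+(1-\lambda_t)\epsilon$. So the right side is nonpositive for a small $a$ that does not depend on $\epsilon$. Finally, $s_t=0$ once $t\ge t_1+\log(1+1/\epsilon)/\log(1+a)$.
\end{proof}

\subsection{Input to State Stability}
\begin{theorem}\label{th:iss}
Let Assumptions~\ref{as:rate} and~\ref{as:K} hold, and for Algorithm~\ref{alg2} also Assumptions~\ref{as:noise} and~\ref{as:reg}. For $\kappa\ge\kappa_0$, $x_0\in\mathcal X_N$ and every admissible sequence, both algorithms give
\[
|x_t|\le c\rho^t|x_0|+c\max_{s<t}|\theta_s+w_s| .
\]
\end{theorem}
\begin{proof}
Put $\bar d=\max_{s<t}|d_s|$. By \eqref{eq:conv}, Theorem~\ref{th:feas}(i) and $\rho>1/2$, it suffices to show $|\eta_s\phi_s|\lesssim\bar d$ for $s\le t$. If $\bar d>w_{\min}/2$, this follows from boundedness. Otherwise every $I_s$ with $s\le t$ contains $[-w_{\min}/2,w_{\min}/2]^n$, so $R_s\ge w_{\min}$. A nonzero target requires $R_s\le\gamma/\kappa$ in Algorithm~\ref{alg1} and $R_s\le\varrho$ in Algorithm~\ref{alg2}. Both numbers are below $w_{\min}$ for large $\kappa_0$. Hence $\eta_s=0$ for $s\le t$.
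\end{proof}

\subsection{Constraint Satisfaction and Performance}
We first compare the closed loop with the stationary response for the current gain and offset. Extend the noise to negative times, and let $\mathbf w_t=(w_{t-1},w_{t-2},\dots)$. Define
\[
D_t=\sum_{k=1}^t\rho^k|\eta_{t-k+1}-\eta_{t-k}| .
\]

\begin{proposition}\label{pr:freeze}
Under the hypotheses of Theorem~\ref{th:iss}, every admissible sequence gives
\begin{equation}\label{eq:fr1}
|z_t-z^s(\eta_t,\theta_t,\mathbf w_t)|\lesssim\sigma_t^2+D_t .
\end{equation}
If Assumption~\ref{as:noise} holds, then also
\begin{equation}\label{eq:fr2}
|\E\ell(z_t)-\E Q(\eta_t,\theta_t)|+|\PP(g_j^\top x_{t+1}>h_j)-\E p_j(\eta_t,\theta_t)|\lesssim\sigma_t^2+\E D_t .
\end{equation}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

We also use a comparison rule. In both algorithms, $2\sigma_t\le\delta_t\le1$ for $t\ge t_0$. Let $\bar a_t$ be a fixed nonnegative combination of $\sigma_t$ and $\sigma_t^{3/2}$. By \eqref{eq:sig}, $\bar a_{t+1}\ge(1-\sigma_t)^{3/2}\bar a_t\ge(1-3\delta_t/4)\bar a_t$. Induction over $t\ge t_0$ then shows that
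\begin{equation}\label{eq:rule}
a_{t_0}\le4\bar a_{t_0}\ \text{ and }\ a_{t+1}\le(1-\delta_t)a_t+\delta_t\bar a_t\quad\Longrightarrow\quad a_t\le4\bar a_t .
\end{equation}

\begin{theorem}\label{th:rob}
Let Assumptions~\ref{as:rate} and~\ref{as:K} hold. There is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $x_0\in\mathcal X_N$, Algorithm~\ref{alg1} satisfies \eqref{eq:hard} at all times and for all admissible sequences. If Assumption~\ref{as:noise} also holds, then $\E\ell(z_t)-V_R(\theta_t)\lesssim\kappa\sigma_t$ for all $t$. Hence
\[
\mathrm{Reg}_T\lesssim\kappa\,(1+\log T+T\nu^{1/2}).
\]
\end{theorem}

\begin{proof}
For $t<t_0$ we have $z_t=(y_t,Ky_t+v_t)$, so \eqref{eq:hard} follows from Theorem~\ref{th:feas}(i). The cost bound is trivial there, because $\kappa\sigma_t>\gamma$. Let $t\ge t_0$.

\emph{Constraints.} We claim that $\Gamma(\eta_t^\circ,\theta_t)\le-\kappa\sigma_t$. If $\beta_t>\gamma$, the left side is at most $-\gamma\le-\kappa\sigma_t$. Otherwise it is at most $-\beta_t+cR_t$, because $|\tilde\theta_t-\theta_t|\le R_t$, and the claim follows for large $\kappa_0$.

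Next, $\Gamma(\eta_t,\theta_t)\le-\kappa\sigma_t/2$. This holds at $t_0$, where $\eta_{t_0}=0$. If it holds at $t$, then convexity and $\nu\le\sigma_t^2$ give, for large $\kappa_0$,
\[
\Gamma(\eta_{t+1},\theta_{t+1})\le-(1-\delta_t)\frac{\kappa\sigma_t}2-\delta_t\kappa\sigma_t+c\nu=-\frac{\kappa\sigma_t}2-\kappa\sigma_t^2+c\nu\le-\frac{\kappa\sigma_{t+1}}2 .
\]
Since $|\eta_{s+1}-\eta_s|\lesssim\sigma_s$, \eqref{eq:sig} gives $D_t\lesssim\sigma_t$. By \eqref{eq:fr1}, $G(z_t,\theta_t)\le-\kappa\sigma_t/2+c\sigma_t\le0$ for large $\kappa_0$.

\emph{Cost.} If $\eta$ is optimal in (P1) at $\theta\in\Omega$, then for $\lambda\in[0,1]$,
\begin{equation}\label{eq:slater}
\Gamma((1-\lambda)\eta,\theta)\le-\lambda\gamma,\qquad Q((1-\lambda)\eta,\theta)\le V_R(\theta)+c\lambda .
\end{equation}
Taking $\lambda=\min\{1,c|\theta-\theta'|\}$ gives a point feasible at $\theta'$, so $V_R$ is Lipschitz on $\Omega$. If $\beta_t\le\gamma$, apply \eqref{eq:slater} at $\tilde\theta_t$ with $\lambda=\beta_t/\gamma$. This yields $Q(\eta_t^\circ,\theta_t)-V_R(\theta_t)\lesssim\beta_t$, a bound that is trivial if $\beta_t>\gamma$. By Proposition~\ref{pr:est}, $\E\beta_t\lesssim\kappa\sigma_t$.

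By convexity, $a_t=\E Q(\eta_t,\theta_t)-V_R(\theta_t)$ therefore obeys
\[
a_{t+1}\le(1-\delta_t)a_t+c\delta_t\kappa\sigma_t+c\nu,\qquad\text{with }\nu\le\delta_t\sigma_t .
\]
Also $a_{t_0}\lesssim1\lesssim\kappa\sigma_{t_0}$, since $2\kappa\sigma_{t_0}\ge\kappa\sigma_{t_0-1}>\gamma$. Rule \eqref{eq:rule} gives $a_t\lesssim\kappa\sigma_t$, and \eqref{eq:fr2} completes the proof.
\end{proof}

\begin{theorem}\label{th:sto}
Let Assumptions~\ref{as:rate}--\ref{as:reg} hold. There is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $x_0\in\mathcal X_N$, Algorithm~\ref{alg2} satisfies \eqref{eq:chance} at all times and for every offset sequence. The input constraints hold for every noise realization. Moreover, $\E\ell(z_t)-V_S(\theta_t)\lesssim\kappa\sigma_t^{3/2}$ for all $t$. Hence
\[
\mathrm{Reg}_T\lesssim\kappa\,(1+T\nu^{3/4}).
\]
\end{theorem}

\begin{proof}
For $t<t_0$ the plant satisfies \eqref{eq:cond}, hence \eqref{eq:chance}, and the cost bound is trivial because $\mu_t>1$. Let $t\ge t_0$, so that $\sigma_t\le\kappa^{-2/3}$. Put $\varepsilon_t=\kappa^{2/3}\sigma_t^{3/2}=\kappa^{-1/3}\mu_t$. Then
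\begin{equation}\label{eq:eps}
\sigma_t^{3/2}\le\varepsilon_t\le1,\qquad\nu\le\delta_t\varepsilon_t,\qquad\mu_t\sigma_t\le\delta_t\varepsilon_t .
\end{equation}

\emph{Input constraints.} If the test in step 2 is passed, then $|\hat\theta_t-\theta_t|\le\varrho$. By Assumption~\ref{as:reg}(a), the choice of $\varrho$, convexity and $\Gamma_u(0,\theta_t)\le-\gamma$, we get $\Gamma_u(\eta_t^\circ,\theta_t)\le-\gamma/2$. This also holds if the test fails. Thus
\[
\Gamma_u(\eta_{t+1},\theta_{t+1})\le(1-\delta_t)\Gamma_u(\eta_t,\theta_t)-\delta_t\gamma/2+c\nu .
\]
Since $\nu\le\delta_t/\kappa$, induction gives $\Gamma_u(\eta_t,\theta_t)\le-\gamma/4$ for large $\kappa_0$. Moreover $D_t\lesssim\sqrt{\sigma_t}\le\kappa^{-1/3}$, so \eqref{eq:fr1} gives $H_uu_t\le h_u$ for large $\kappa_0$.

\emph{Motion of the gain.} Let $\chi_t=\eta_t-\bar\eta_t$ and $\chi_t^\circ=\eta_t^\circ-\bar\eta_t$. By \eqref{eq:sig} and \eqref{eq:eps}, $|\bar\eta_{t+1}-\bar\eta_t|\lesssim\nu+\mu_t\sigma_t\lesssim\delta_t\varepsilon_t$. Hence
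\[
|\chi_{t+1}|\le(1-\delta_t)|\chi_t|+\delta_t(|\chi_t^\circ|+c\varepsilon_t),\qquad
|\chi_{t+1}|^2\le(1-\delta_t)|\chi_t|^2+\delta_t(|\chi_t^\circ|+c\varepsilon_t)^2 .
\]
Since $\mu_{t_0-1}>1$, \eqref{eq:sig} gives $|\chi_{t_0}|\lesssim1-\mu_{t_0}\lesssim\sigma_{t_0}$. Proposition~\ref{pr:plug} and \eqref{eq:rule} now yield
\[
\E|\chi_t|\lesssim\sigma_t+\varepsilon_t,\qquad\E|\chi_t|^2\lesssim\varepsilon_t .
\]
Therefore $\E|\eta_{t+1}-\eta_t|=\delta_t\E|\chi_t^\circ-\chi_t|\lesssim\varepsilon_t$, and $\E D_t\lesssim\varepsilon_t$ by \eqref{eq:sig}.

\emph{Chance constraints.} Although $p_j$ need not be convex, it satisfies
\[
p_j(\eta_{t+1},\theta_t)\le(1-\delta_t)p_j(\eta_t,\theta_t)+\delta_tp_j(\eta_t^\circ,\theta_t)+c\delta_t(|\chi_t|^2+|\chi_t^\circ|^2).
\]
If $|\chi_t|,|\chi_t^\circ|<\varrho_0$, this follows from Assumption~\ref{as:reg}(c). Otherwise the last bracket is at least $\varrho_0^2$, and it follows from Lipschitz continuity.

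Let $P_t=\E p_j(\eta_t,\theta_t)-\alpha_j$. Take expectations, replace $\theta_t$ by $\theta_{t+1}$ on the left at a cost $c\nu$, and use Proposition~\ref{pr:plug}. For large $\kappa_0$,
\[
P_{t+1}\le(1-\delta_t)P_t+\delta_t(-\gamma\mu_t+c\varepsilon_t)\le(1-\delta_t)P_t-\delta_t\gamma\mu_t/2 .
\]
Assumption~\ref{as:reg}(b) with $\lambda=0$ gives $P_{t_0}\le-\gamma$. As $\mu_t$ is nonincreasing, $P_t\le-\gamma\mu_t/2$ by induction. By \eqref{eq:fr2},
\[
\PP(g_j^\top x_{t+1}>h_j)\le\alpha_j-\gamma\mu_t/2+c\kappa^{-1/3}\mu_t\le\alpha_j
\]
for large $\kappa_0$.

\emph{Cost.} Let $a_t=\E Q(\eta_t,\theta_t)-V_S(\theta_t)$. Convexity, Proposition~\ref{pr:plug} and \eqref{eq:eps} give $a_{t+1}\le(1-\delta_t)a_t+c\delta_t\mu_t$. Also $a_{t_0}\lesssim1\lesssim\mu_{t_0}$. Apply \eqref{eq:rule} and then \eqref{eq:fr2}.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A Plant with an Empty Terminal Set}\label{sec:empty}
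Take $x_{t+1}=-0.9x_t+u_t+\theta_t+w_t$ with $|x|\le3$, $|u|\le0.1$, $\Omega=[-1,1]$ and $\W=\mathcal P=[-0.05,0.05]$. If the offset may jump within $\Omega$, then for any allowed input one of $d_t=\pm1.05$ gives $|x_{t+1}|\ge0.9|x_t|+0.95\ge|x_t|+0.65$. The terminal set of \cite{source} is thus empty for every $K$, and that MPC is infeasible for every $N$.

Now impose the rate bound, and take $K=0$ and $x_0=0$. The variable $\xi_t=x_t-\theta_{t-1}/1.9$ satisfies $|\xi_1|\le0.75$ and
\[
\xi_{t+1}=-0.9\xi_t+\tfrac{0.9}{1.9}(\theta_t-\theta_{t-1})+w_t .
\]
Hence $|\xi_t|\le0.75$ and $|x_t|\le1.3$. Assumption~\ref{as:K} holds with $\gamma=0.1$, and $\mathcal X_N\supseteq[-1.7,1.7]$ for every $N$.

\subsection{Optimality of the Two Rates}\label{sec:low}
Superscripts $(1)$ and $(2)$ denote components. Consider
\begin{equation}\label{eq:plant}
\begin{gathered}
x_{t+1}=\begin{bmatrix}1\\1\end{bmatrix}u_t+\theta_t+w_t,\qquad x_0=0,\qquad\ell=x^\top x+u^2,\qquad|u|\le\tfrac15,\\
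w_t\text{ uniform on }[-\tfrac12,\tfrac12]^2,\qquad\Omega=[-\tfrac1{20},\tfrac1{20}]\times[-1,\tfrac1{20}],\qquad\mathcal P=[-\nu,\nu]^2 .
\end{gathered}
\end{equation}
The robust constraint is $x^{(1)}_t\le3/5$, and the chance constraint is $\PP(x^{(1)}_{t+1}>1/5)\le2/5$. We add the bound $|x|\le2$, which no allowed input can violate.

For $|u_t|\le1/5$, the conditional probability of $x^{(1)}_{t+1}>1/5$ is $3/10+u_t+\theta_t^{(1)}$. Put
\[
\check\theta_t=\tfrac1{10}-u_t,\qquad\check e_t=\check\theta_t-\theta_t^{(1)} .
\]
The chance constraint then reads $\E\check e_t\ge0$. Its conditional version \eqref{eq:cond} and the robust constraint each require $\check e_t\ge0$ almost surely.

The expected value of $u_t^2+x_{t+1}^\top x_{t+1}$ is $\E\tilde\ell(u_t,\theta_t)$, where
\[
\tilde\ell(u,\theta)=u^2+(u+\theta^{(1)})^2+(u+\theta^{(2)})^2+\tfrac16 .
\]
Let $u^0=-(\theta^{(1)}+\theta^{(2)})/3$ and $u^\star=\min\{u^0,1/10-\theta^{(1)}\}$. On $\Omega$ we have $u^\star\in[-1/30,3/20]$. Take $K=0$, the affine $\phi$, and any $\cE$ containing the constant laws with $|u|\le1/5$. By Jensen's inequality, no controller satisfying either constraint has $\E\tilde\ell(u_t,\theta_t)<\tilde\ell(u^\star(\theta_t),\theta_t)$. Hence
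\[
V_R(\theta)=V_S(\theta)=\tilde\ell(u^0,\theta)+3\big(u^0+\theta^{(1)}-\tfrac1{10}\big)_+^2 .
\]
For this plant, the benchmark is thus the optimum over all causal controllers that know the offset.

Assumptions~\ref{as:rate}--\ref{as:reg} hold with constants independent of $\nu\le1$. Indeed, $u=0$ has margin $1/20$, the function $V_S$ has a Lipschitz gradient, and $u^\star$ is Lipschitz and stays away from $\pm1/5$. Near the laws $u=\lambda u^\star$, the only nonzero violation probability is $3/10+\E u^s+\theta^{(1)}$, which is smooth. At $u=\lambda u^\star$ it is at most $2/5-(1-\lambda)(1/10-\theta^{(1)})$. So Theorems~\ref{th:rob} and~\ref{th:sto} apply.

\begin{proposition}\label{pr:low}
Let $d_t=\theta_t+w_t$ be scalar, with $w_t$ i.i.d.\ uniform on $[-1/2,1/2]$, $|\theta_t|\le1/20$ and $|\theta_{t+1}-\theta_t|\le\nu$. Let $\check\theta_t$ be bounded, possibly randomized functions of $d_0,\dots,d_{t-1}$. Suppose that $\check e_t=\check\theta_t-\theta_t$ has $\E\check e_t\ge0$ for all $t$ and all such sequences. There are absolute constants $c,\nu_0>0$ such that, for $0<\nu\le\nu_0$,
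\[
\liminf_{T\to\infty}\ \sup_\theta\frac1T\sum_{t<T}(\E\check e_t+\E\check e_t^2)\ge c\nu^{3/4}.
\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{th:low}
There are absolute constants $c,\nu_0>0$ such that the following holds for \eqref{eq:plant} with $0<\nu\le\nu_0$. Every causal, possibly randomized controller that satisfies the constraints for all offset sequences has
\[
\liminf_{T\to\infty}\ \sup_\theta\frac{\mathrm{Reg}_T}T\ \ge\
\begin{cases}c\,\nu^{1/2}&\text{for the robust constraint, and for the conditional constraint \eqref{eq:cond}},\\
c\,\nu^{3/4}&\text{for the chance constraint.}\end{cases}
\]
\end{theorem}

\begin{proof}
Fix $\theta^{(2)}_t\equiv-1$. Then $u^\star=1/10-\theta^{(1)}$ and $u^0-u^\star\ge1/5$, so
\[
\tilde\ell(u_t,\theta_t)-V(\theta_t)=6(u^0-u^\star)\check e_t+3\check e_t^2 .
\]
Since $\E\check e_t\ge0$ in all cases and $x_T^\top x_T\le8$,
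\[
\mathrm{Reg}_T\ge\sum_{t<T}(\E\check e_t+\E\check e_t^2)-8 .
\]
The variable $\check\theta_t$ is a randomized function of $d^{(1)}_0,\dots,d^{(1)}_{t-1}$, where we count the second noise component as randomization. Proposition~\ref{pr:low} gives the second bound.

For the first bound, fix $t$ and compare $\theta^{(1)}\equiv0$ with $\theta'_s=(\sqrt\nu-\nu|t-s|)_+$, which is admissible if $\sqrt\nu\le1/20$. Under $\theta'$, we have $\check\theta_t\ge\sqrt\nu$ almost surely. Under $\theta^{(1)}\equiv0$, the event
\[
\{\theta'_s-\tfrac12\le d_s^{(1)}\le\tfrac12\ \text{ for all }s<t\}
\]
has probability at least $1-\sum_{k\ge1}(\sqrt\nu-\nu k)_+\ge1/2$. On this event the data have the same density under both sequences. So under $\theta^{(1)}\equiv0$, we have $\check e_t\ge\sqrt\nu$ with probability at least $1/2$, and $\check e_t\ge0$ almost surely. Thus $\E\check e_t\ge\sqrt\nu/2$ for every $t$.
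\end{proof}

Both algorithms of \cite{source} fall under the first case of Theorem~\ref{th:low}, whatever cost or point estimate they use. Algorithm~\ref{alg2} therefore improves on their worst-case long run regret for this plant by a factor of order at least $\nu^{-1/4}$.

\section{Conclusions}
Given a feedback that is strictly safe for rate bounded offsets, we extended the feasibility and stability guarantees of \cite{source} to a domain that is nearly maximal among affine policies. For noise with a positive Lipschitz density on a box, the worst-case cost of drift per step is of order $\nu^{1/2}$ under robust constraints, and of order $\nu^{3/4}$ under regular chance constraints. The upper bounds refer to a fixed family of stationary laws, and we have not optimized their constants. Chance constrained problems that violate Assumption~\ref{as:reg}, and drift in $A$ and $B$, are left open.

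\section*{Appendix}
\subsection*{Proof of Proposition~\ref{pr:est}}
We argue for one component and drop its index. Let $s=t-2L_t\ge t/2$, so that $\sigma_t\le\sigma_s\le2\sigma_t$, and let $k_0=\lceil1/(2\sigma_s)\rceil\le s$. For $1\le k\le s$, the upper end of $I_s$ is at most $d_{s-k}+\bar w+k\nu$. It therefore exceeds $\theta_s$ by at most
\[
2k_0\nu+\min_{1\le k\le k_0}(w_{s-k}+\bar w).
\]
The marginal density is bounded below on $[-\bar w,\bar w]$, so the minimum exceeds $a$ with probability at most $\exp(-ck_0a)$. Its second moment is thus $O(k_0^{-2})$. The lower end of $I_s$ is treated in the same way. Since $k_0^{-1}+k_0\nu\lesssim\sigma_t$ and $L_t\nu\le2\sigma_t^{3/2}$, we get $\E R_t^2\lesssim\sigma_t^2$. Note also that $R_t$ is bounded.

Let $\E_s$ denote expectation given $w_0,\dots,w_{s-1}$, which determine $\underline\theta_t$ and $R_t$. For $s\le k<t-L_t$, put $a_k=\theta_k-\underline\theta_t\in[0,R_t]$. The indicators in \eqref{eq:est} are conditionally independent, with means
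\[
\PP(w>\bar w-a_k)=fa_k+O(a_k^2)\lesssim R_t .
\]
Hence $\E_s|e_t|\lesssim R_t$, and the conditional variance of $e_t$ is $O(R_t/L_t)$. It follows that $\E_se_t^2\lesssim R_t/L_t+R_t^2$. Since $|\theta_k-\theta_t|\le2L_t\nu$, we also have $|\E_se_t|\lesssim L_t\nu+R_t^2$. Take expectations and use $1/L_t\le\sqrt{\sigma_t}$.\hfill$\square$

\subsection*{Proof of Proposition~\ref{pr:plug}}
Drop the index $t$ and put $X=|e|+2R$. By Proposition~\ref{pr:est}, $\E X\lesssim\sigma$ and $\E X^2\lesssim\sigma^{3/2}$. Recall that $|\theta-\underline\theta|\le R$. If the test is passed, then $|e|\le\varrho$ and $|\eta^\circ-\bar\eta|\lesssim|e|$. If it fails, then $X>\varrho$. In both cases $|\eta^\circ-\bar\eta|\lesssim X$, which gives the two moment bounds.

Suppose the test is passed. The segment from $(\eta^\circ,\theta)$ to $(\eta^\circ,\hat\theta)$ lies within $\varrho_0$ of $(\bar\eta,\theta)$, and also within $c|e|$ of it. By Assumption~\ref{as:reg}(c),
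\[
p_j(\eta^\circ,\theta)\le p_j(\eta^\circ,\hat\theta)-\nabla_\theta p_j(\bar\eta,\theta)^\top e+c|e|^2,
\]
and the same inequality holds for $Q$. By Assumption~\ref{as:reg}(b) and (a),
\begin{align*}
p_j(\eta^\circ,\hat\theta)&\le\alpha_j-\gamma\mu,\\
Q(\eta^\circ,\hat\theta)&\le V_S(\hat\theta)+c\mu\le V_S(\theta)+\nabla V_S(\theta)^\top e+c|e|^2+c\mu .
\end{align*}
So there are bounded \emph{deterministic} vectors $l_j$ and $l$ with
\[
p_j(\eta^\circ,\theta)\le\alpha_j-\gamma\mu+l_j^\top e+cX^2,\qquad Q(\eta^\circ,\theta)\le V_S(\theta)+c\mu+l^\top e+cX^2 .
\]
If the test fails, then $1+|e|\lesssim X^2$, so both inequalities remain true with a larger $c$. Take expectations and use $|\E e|\lesssim\sigma^{3/2}\le\mu$.\hfill$\square$

\subsection*{Proof of Proposition~\ref{pr:freeze}}
Put $\theta_s=\theta_0$ and $\eta_s=0$ for $s<0$. By \eqref{eq:conv}, Theorem~\ref{th:feas}(i) and boundedness of $\mathcal X_N$,
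\[
z_t=\sum_{k\ge0}\Phi_k\eta_{t-k}\phi_{t-k}+\sum_{k\ge1}\Psi_kd_{t-k}+O(\rho^t).
\]
Replacing every offset by $\theta_t$ changes the sums by at most $c\sum_k\rho^k(k+H)\nu\lesssim\nu$. Replacing every gain by $\eta_t$ changes them by at most $c\sum_k\rho^k|\eta_{t-k}-\eta_t|\lesssim D_t$. The result is $z^s(\eta_t,\theta_t,\mathbf w_t)$. Since $\rho^t+\nu\lesssim\sigma_t^2$, this proves \eqref{eq:fr1}.

The target $\eta_s^\circ$ uses only noise from before time $s-L_s$, and $s-L_s$ is nondecreasing. So $\eta_t$ uses only noise from before time $t-L_t$. Form $\mathbf w'$ from $\mathbf w_t$ by replacing all entries from before that time with independent copies. Then $\mathbf w'$ is an i.i.d.\ history independent of $\eta_t$. The replacement changes $z^s$ by at most $c\rho^{L_t}\lesssim L_t^{-4}\le\sigma_t^2$. Finally, $\PP(g_j^\top x_{t+1}>h_j)=\E\pi_j(z_t,\theta_t)$, and $\ell,\pi_j$ are Lipschitz on bounded sets. Together with \eqref{eq:pi}, this proves \eqref{eq:fr2}.\hfill$\square$

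\subsection*{Proof of Proposition~\ref{pr:low}}
Symbols introduced here are local to this proof, and constants are absolute. We draw the offset at random, as a slow background with short bumps added. An estimate with small bias must respond to the bumps. The background hides them, so this response forces a large variance.

\emph{Step 1: the random offset.} Let
\[
M=\lceil\nu^{-1/4}\rceil,\qquad L=2M^2,\qquad r=1/L,\qquad b=r/M .
\]
Then $b$ is of order $\nu^{3/4}$, and $M$ is large when $\nu_0$ is small. Split time into blocks of length $L$, drawn independently. In a block, use local times $k=0,\dots,L-1$, and put $s_k=k/L$ and $\tau_k=\min\{s_k,1-s_k\}$. Split the block into $M$ cells of length $2M$. For $k$ in cell $j\in\{0,\dots,M-1\}$, set
\[
\theta_k=\tau_k\zeta(s_k)+\iota_j\,b\,\psi_k,\qquad\psi_k=1-|k/M-2j-1| .
\]
Here the $\iota_j$ are independent fair bits. Independently of them, $\zeta$ is the affine function whose values $\zeta(-1)$ and $\zeta(2)$ are independent and uniform on $[-r/2,r/2]$. We identify $\zeta$ with a uniform point of the square $\Pi=[-r/2,r/2]^2$.

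The offset vanishes at the ends of each block, and $|\theta_k|\le r\le1/20$. Its increments are at most $r/L+b/M\le M^{-4}\le\nu$. So every realization is admissible. From now on, expectations also average over the offset.

Call a time $t$ \emph{good} if $\psi_t\ge1/2$ and all times of its cell have $s_k\in[1/4,3/4]$. For $M\ge8$, each block has at least $L/8$ good times. All terms of the sum in the proposition are nonnegative. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\check e_t+\E\check e_t^2\ge cb\qquad\text{at every good time }t.
\end{equation}

\emph{Step 2: reduction to a divergence.} Fix a good time $t$, with cell $S$ and bit $\iota$. For $k$ in its block, let
\[
Y_k=\tau_k\zeta(s_k)+\iota\,b\,\psi_k\mathbf 1\{k\in S\}+w_k .
\]
Then $\check\theta_t$ is a function of $Y$ and of variables independent of $(\iota,Y)$. Given $\iota$, the density of $Y$ is $f_\iota(y)=\mathrm{area}(\mathcal K_\iota(y))/\mathrm{area}(\Pi)$, where
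\[
\mathcal K_\iota(y)=\{\zeta\in\Pi:\ |y_k-\tau_k\zeta(s_k)-\iota b\psi_k\mathbf 1\{k\in S\}|\le1/2\ \text{ for all }k\}
\]
is a convex polygon. We prove below that
\begin{equation}\label{eq:div}
\Delta:=\int\frac{(f_1-f_0)^2}{f_0+f_1}\lesssim b .
\end{equation}

If $\E\check e_t\ge b/8$, then \eqref{eq:goal} holds. Otherwise, since both conditional means $\E[\check e_t\mid\iota]$ are nonnegative,
\[
\E[\check\theta_t\mid\iota=1]-\E[\check\theta_t\mid\iota=0]\ge b\psi_t-2\E\check e_t\ge b/4 .
\]
By the Cauchy--Schwarz inequality, the square of the left side is at most $2\Delta\,\E\check\theta_t^2$. So \eqref{eq:div} gives $\E\check\theta_t^2\ge cb$. On the other hand, $\E\check\theta_t^2\le2\E\check e_t^2+2r^2$, and $2r^2=b/M$. For large $M$, \eqref{eq:goal} follows.

\emph{Step 3: bounding the divergence.} We have
\[
\Delta\le\int\frac{(f_0-f_1)_+^2}{f_0}+\int\frac{(f_1-f_0)_+^2}{f_1}.
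\]
We bound the first term, working under $\iota=0$. The second is handled under $\iota=1$ by the same argument, with the signs of $\zeta$ and $w$ reversed.

Given $Y$, the point $\zeta$ is uniform on $\mathcal K_0=\mathcal K_0(Y)$. Let $\zeta'$ be a second, conditionally independent uniform point of $\mathcal K_0$, and put $w'_k=Y_k-\tau_k\zeta'(s_k)$. Then
\[
\int\frac{(f_0-f_1)_+^2}{f_0}\le\E\left(\frac{\mathrm{area}(\mathcal K_0\setminus\mathcal K_1)}{\mathrm{area}(\mathcal K_0)}\right)^2=\PP(\zeta\notin\mathcal K_1,\ \zeta'\notin\mathcal K_1).
\]
On the last event, there are $i,i'\in S$ such that $w_i$ and $w'_{i'}$ both lie in $U=[-1/2,-1/2+b)$.

Suppose $i\ne i'$. Since $|w'_{i'}-w_{i'}|\le r$, we then have $w_{i'}<-1/2+2r$. By independence of the noise, all such pairs together contribute at most $(2M)^2\cdot b\cdot2r=4b$.

Suppose $i=i'$. Let $\omega_i$ be the length of the interval $\{\tilde\zeta(s_i):\tilde\zeta\in\mathcal K_0\}$. As $\tau_i\ge1/4$, the condition $w'_i\in U$ confines $\zeta'(s_i)$ to an interval of length at most $4b$. The conditional density of $\zeta'(s_i)$ is proportional to the length of a section of a planar convex set. It is thus concave on its support, and so is at most $2/\omega_i$. Therefore
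\[
\PP(w_i\in U,\ w'_i\in U)\le8b^2\,\E[1/\omega_i\mid w_i\in U].
\]
Step 4 shows that this conditional expectation is $O(1/r)$. Summing over $i\in S$ then gives $O(Mb^2/r)=O(b)$, which proves \eqref{eq:div}.

\emph{Step 4: the polygon is rarely thin.} Condition on $w_i\in U$. We encode the constraint $\zeta\in\Pi$ by two extra indices $k$, with $s_k\in\{-1,2\}$, $\tau_k=L$ and $w_k=-L\zeta(s_k)$. All $w_k$ with $k\ne i$ are then independent and uniform on $[-1/2,1/2]$. Moreover $\sum_k\tau_k\le3/r$ and $|s_k-s_i|\le2$.

For an affine function $h$, say that $k$ \emph{rejects} $h$ if $|w_k-\tau_kh(s_k)|>1/2$. Then $\zeta+h\in\mathcal K_0$ exactly when no index rejects $h$. An index $k\ne i$ rejects $h$ with probability at most $\tau_k|h(s_k)|$.

Fix $0<a\le r/4$ and consider
\[
h^0(s)=-a,\qquad h^\pm(s)=-a\pm\sqrt{ar}\,(s-s_i).
\]
All three equal $-a$ at $s_i$, and $i$ rejects none of them because $w_i\in U$. If $\omega_i<a$, each of them is thus rejected by some index other than $i$. Let $k$ reject $h^0$, so that $w_k>1/2-\tau_ka$. There are two cases.

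In the first case, $|s_k-s_i|<\sqrt{a/r}$. There are at most $2L\sqrt{a/r}$ such indices $k\ne i$, and none is an extra index. Each rejects $h^0$ with probability at most $a$. This case has probability at most $2(a/r)^{3/2}$.

In the second case, $|s_k-s_i|\ge\sqrt{a/r}$. Then one $h\in\{h^+,h^-\}$ has $h(s_k)=\sqrt{ar}\,|s_k-s_i|-a\ge0$, and
\[
\tfrac12\ge w_k-\tau_kh(s_k)>\tfrac12-\tau_k\sqrt{ar}\,|s_k-s_i|\ge\tfrac12-2\sqrt{a/r}\ge-\tfrac12 .
\]
So $k$ does not reject $h$, and some $k'\notin\{i,k\}$ does. Since $|h^\pm(s_{k'})|\le3\sqrt{ar}$, independence bounds the probability of this case by
\[
\sum_{k\ne k'}\tau_ka\cdot6\tau_{k'}\sqrt{ar}\le54\,(a/r)^{3/2}.
\]

Hence $\PP(\omega_i<a\mid w_i\in U)\le56(a/r)^{3/2}$ for $a\le r/4$, and
\[
\E[1/\omega_i\mid w_i\in U]=\int_0^\infty\PP(\omega_i<a\mid w_i\in U)\,\frac{da}{a^2}\lesssim\frac1r .
\]
This completes the proof.\hfill$\square$

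\begin{thebibliography}{99}
\bibitem{source} M. Bujarbaruah, X. Zhang, M. Tanaskovic and F. Borrelli, ``Adaptive MPC under time varying uncertainty: Robust and stochastic,'' arXiv:1909.13473, 2019.
\bibitem{tanaskovic} M. Tanaskovic, L. Fagiano and V. Gligorovski, ``Adaptive model predictive control for constrained, linear time varying systems,'' arXiv:1712.07548, 2017.
\bibitem{lorenzen} M. Lorenzen, M. Cannon and F. Allg\"ower, ``Robust MPC with recursive model update,'' \emph{Automatica}, vol.~103, 2019.
\bibitem{lu} X. Lu, M. Cannon and D. Koksal-Rivet, ``Robust adaptive model predictive control: Performance and parameter estimation,'' arXiv:1911.00865, 2019.
\bibitem{liSME} Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman, ``Learning the uncertainty sets for control dynamics via set membership: A non-asymptotic analysis,'' arXiv:2309.14648, 2023.
\bibitem{koehler} J. K\"ohler, ``Certainty-equivalent adaptive MPC for uncertain nonlinear systems,'' arXiv:2603.17843, 2026.
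\bibitem{liOGD} Y. Li, S. Das and N. Li, ``Online optimal control with affine constraints,'' arXiv:2010.04891, 2020.
\bibitem{hamoud} B. Hamoud, I. Usmanova and K. Y. Levy, ``Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints,'' arXiv:2505.00398, 2025.
\bibitem{arcari} E. Arcari, A. Iannelli, A. Carron and M. N. Zeilinger, ``Stochastic MPC with robustness to bounded parametric uncertainty,'' arXiv:2205.10275, 2022.
\bibitem{stamouli} C. Stamouli, A. Tsiamis, M. Morari and G. J. Pappas, ``Adaptive stochastic MPC under unknown noise distribution,'' arXiv:2204.01107, 2022.
\bibitem{hutchinson} S. Hutchinson, N. Jiang and M. Alizadeh, ``Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator,'' arXiv:2604.22158, 2026.
\bibitem{goulart} P. J. Goulart, E. C. Kerrigan and J. M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol.~42, 2006.
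\bibitem{chisci} L. Chisci, J. A. Rossiter and G. Zappa, ``Systems with persistent disturbances: Predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, 2001.
\bibitem{kolmanovsky} I. Kolmanovsky and E. G. Gilbert, ``Theory and computation of disturbance invariant sets for discrete-time linear systems,'' \emph{Mathematical Problems in Engineering}, vol.~4, 1998.
\bibitem{ghaemi} R. Ghaemi, I. Kolmanovsky and J. Sun, ``Robust control of linear systems with disturbances bounded in a state dependent set,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~7, 2011.
\bibitem{agarwal} N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh, ``Online control with adversarial disturbances,'' \emph{International Conference on Machine Learning}, 2019.
\bibitem{reiss} M. Rei{\ss} and L. Selk, ``Efficient estimation of functionals in nonparametric boundary models,'' arXiv:1407.4229, 2014.
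\bibitem{derumigny} A. Derumigny and J. Schmidt-Hieber, ``On lower bounds for the bias-variance trade-off,'' arXiv:2006.00278, 2020.
\end{thebibliography}
\end{document}
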